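\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainLemma}[theorem]{Main Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pb}{\textsc{PB}}
\newcommand{\udt}{\textsc{UDT}}
\newcommand{\msscf}{\textsc{MSSC}_f}
\newcommand{\umsscf}{\textsc{UMSSC}_f}
\newcommand{\pbText}{\textsc{Pandora's Box}}
\newcommand{\udtText}{\textsc{Uniform Decision Tree}}
\newcommand{\msscText}{\textsc{Min Sum Set Cover with Feedback}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Reducing Pandora's Box with Correlations to Password Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Chawla, Gergatsouli, McMahan and Tzamos~\cite{CGMT23} proved that \pbText{} with correlated values ($\pb$), uniform \msscText{} ($\umsscf$) and \udtText{} ($\udt$) are equivalent for the purposes of approximation. Their central reduction works in phases, searches for a stopping threshold in each phase, and turns a ratio $\alpha$ for $\umsscf$ into a ratio $O(\alpha\log\alpha)$ for $\pb$.

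We give a short, self-contained proof of this equivalence. The value in a box is encoded as the time needed to finish guessing a password. One covering instance then represents all thresholds at once, and the covering algorithm is called only once. The instance is no larger than before, and the ratio improves to $O(\alpha)$. The three problems are therefore equivalent up to constant factors.

\section{Introduction}\label{sec:intro}

Someone shopping for a used car pays for each inspection, and then pays for the car. Each inspection also says something about the cars not yet seen. Weitzman's \pbText{} problem~\cite{Wei79} models such a search: we open boxes one at a time, and pay the opening costs plus the smallest value found. An index rule is optimal when the values are independent. When they are correlated, a box may be worth opening only for what it reveals about the others.

Chawla, Gergatsouli, McMahan and Tzamos~\cite{CGMT23} studied the case where the $n$ values follow one of $m$ listed scenarios. Their main result is that approximating the best adaptive policy is essentially the same task as approximating \udtText{}. The link between the two is a covering problem, $\umsscf$. The difficulty is that a covering policy is told when it has finished, whereas a $\pb$ policy has to decide whether the value it holds is good enough. \textbf{We show that this decision can be left to the covering algorithm.}

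\subsubsection*{Contribution 1: A single-call reduction from Pandora's Box.}

The proof in~\cite{CGMT23} passes through an intermediate problem with a threshold $T$. In each phase it sets aside the unlikely scenarios, makes the others uniform, and finds $T$ by binary search. The thresholds are then charged to overlapping ranges of quantiles of the optimal cost, and the overlap costs a factor $\log\alpha$.

We use none of these steps. We attach a random password to the scenario and ask the covering policy to guess it. A box of value $v$ reveals all but about $\log_2 v$ bits of the password, so finishing by brute force costs about $v$. A count of pairs of passwords shows that no policy can guess substantially faster.

This argument alone gives a constant-factor reduction with $O(m^3)$ sets. To match the $m^2$ sets of~\cite{CGMT23}, we shorten the passwords and give a direct greedy policy for the scenarios that have already been charged about $\sqrt m$.

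\subsubsection*{Contribution 2: A counting proof for Decision Tree.}

To reduce $\udt$ to $\umsscf$ we keep the instance of~\cite{CGMT23}. We replace their two inductive arguments by the fact that a branching tree with $m$ leaves has fewer than $m$ internal nodes.

\subsection{Related work}

The closest work is~\cite{CGMT23}, whose proof is the only earlier proof of the equivalence that we know. The two easy reductions (Claims~\ref{cl:mssc_to_pb} and~\ref{cl:mssc_to_udt}) are theirs, and we include them for completeness. They also simulate a fixed outside option $T$ by $T$ copies of each scenario and $T$ extra elements. Our passwords grow out of that gadget. The new step is to let each box reveal a part of the copy's index that depends on its value.

Correlated \pbText{} was introduced in~\cite{CGTTZ20} with a weaker benchmark, the best policy that opens boxes in a fixed order. For that benchmark, Gergatsouli and Tzamos~\cite{GT23} gave a simpler algorithm, and Bansal, Huang and Zhu~\cite{BHZ25} reached the optimal ratio $4$. Weighing a value against elapsed time underlies the ski-rental stopping rules of~\cite{CGTTZ20,BHZ25}.

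Rounding up small probabilities is a standard step for decision trees~\cite{KPB99,GB09}. Our greedy policy follows Li, Liang and Mussmann~\cite{LLM20}, who separate balanced tests from imbalanced ones and treat the latter as an instance of \textsc{Min Sum Set Cover}. Inequality~\eqref{eq:greedy} below is a truncated form of the factor-$4$ bound of Feige, Lov\'asz and Tetali~\cite{FLT04} for that problem. We prove it directly.

\section{Preliminaries}\label{sec:prelims}

In each problem a hidden scenario $s$ is drawn from a list of $m$ scenarios with known probabilities $p_s>0$. We write $p(U)=\sum_{s\in U}p_s$. A policy adaptively selects among $n$ boxes, elements or tests, and we minimize its expected cost. Every selection costs $1$, as in the main theorems of~\cite{CGMT23}. We do not treat their separate results on non-unit costs and on mixtures of product distributions.

\subsubsection*{Uniform Decision Tree}
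Here $p_s=1/m$. Test $i$ returns $T_i(s)$, and any two scenarios are separated by some test. The policy runs tests until only one scenario is consistent with the outcomes.

\subsubsection*{Pandora's Box}
Box $i$ contains a value $v_i(s)\in[0,\infty]$. The scenarios are distinct value vectors, and $\mu_s=\min_i v_i(s)$ is finite. The policy opens at least one box. When it stops, it also pays the smallest value it has seen.

We fix an optimal policy $\pi^*$ and write $c_s$ for its total cost in scenario $s$. Thus $c_s\ge 1+\mu_s$ and $\opt=\sum_s p_sc_s\ge1$.

If $k$ scenarios are consistent with the values seen so far, we can \emph{resolve} them: identify $s$ with at most $k-1$ more boxes, open its best box, and stop. This costs at most $k+\mu_s$.

\subsubsection*{Min Sum Set Cover with Feedback}
In $\msscf$ each scenario is a nonempty set of elements. As in~\cite{CGMT23}, the list may contain copies. Selecting element $i$ \emph{covers} $s$ and ends the process if $i\in s$. Otherwise it returns feedback $f_i(s)$. The case $p_s=1/m$ is $\umsscf$.

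\subsubsection*{Conventions}
Test outcomes and feedback are only compared for equality, so they may be arbitrary labels. Repeated selections can be skipped. A policy is therefore a tree with at most $m$ leaves and depth at most $n$, and its cost can be computed in polynomial time. An $\alpha(n,m)$-approximation has ratio $\alpha(n,m)\ge 1$ on all instances with at most $n$ boxes, elements or tests and at most $m$ scenarios.

\section{Roadmap and Implications}\label{sec:roadmap}

The equivalence consists of the four reductions in Table~\ref{tab:summary}. Each runs in polynomial time and calls the given algorithm once. Since $\umsscf$ is a special case of $\msscf$, they connect $\pb$, $\msscf$, $\umsscf$ and $\udt$ in all directions.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\hline
Given $\alpha$ for & We solve & Ratio in~\cite{CGMT23} & Ratio here & Statement\\
\hline
$\pb$ & $\msscf$ & $\alpha(n,m)$ & the same & Claim~\ref{cl:mssc_to_pb}\\
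$\umsscf$ & $\pb$ & $O(\alpha\log\alpha)$ at $(n+m,m^2)$ & $96\,\alpha(n+m,m^2)+9$ & Theorem~\ref{thm:main}\\
$\udt$ & $\umsscf$ & $\alpha(n,m)+1$ & the same & Claim~\ref{cl:mssc_to_udt}\\
$\umsscf$ & $\udt$ & $O(\alpha(n+m,m))$ & $2\alpha(n+m,m)+1$ & Theorem~\ref{thm:udt}\\
\hline
\end{tabular}
\caption{The four statements carry the same numbers as in the arXiv version of~\cite{CGMT23}.}
\label{tab:summary}
\end{table}

For every $\gamma\in(0,1)$, $\udt$ has an $O(1/\gamma)$-approximation that runs in time $n^{\tilde O(m^\gamma)}$ \cite[Theorem~3.2]{LLM20}. Applying it with $\gamma/2$, followed by Claim~\ref{cl:mssc_to_udt} and Theorem~\ref{thm:main}, sharpens the ratio $\tilde O(1/\gamma)$ of~\cite{CGMT23}. This is the only place where we use an outside result.

\begin{corollary}
For every $\gamma\in(0,1)$, $\pb$ has an $O(1/\gamma)$-approximation that runs in time $n^{\tilde O(m^\gamma)}$.
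\end{corollary}

\section{Connecting \pbText{} and $\msscf$ through Passwords}\label{sec:pb}

The easy direction views covering as finding a value of zero. Its proof is in Appendix~\ref{apn:pb}.

\begin{claim}[\cite{CGMT23}]\label{cl:mssc_to_pb}
An $\alpha(n,m)$-approximation for $\pb$ yields an $\alpha(n,m)$-approximation for $\msscf$.
\end{claim}

The other direction is the heart of the equivalence.

\begin{theorem}[\pbText{} to $\umsscf$]\label{thm:main}
An $\alpha(n,m)$-approximation for $\umsscf$ yields a $\big(96\,\alpha(n+m,m^2)+9\big)$-approximation for $\pb$.
\end{theorem}

We use two lemmas. The first solves $\pb$ when the value paid is capped at $K$. The second handles the scenarios that reach the cap, and does not use the covering algorithm.

\begin{mainLemma}\label{lem:password}
Let $K\ge1$ be a power of two, and let $\alpha=\alpha(n+K,2mK^2)$ be the ratio of a given algorithm for $\umsscf$. With one call to it, and further time polynomial in the input size and $K$, we can compute an adaptive procedure for opening boxes such that
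\[
\sum_s p_s\big(t_s+\min\{y_s,K\}\big)\le 16\,\alpha\cdot\opt .
\]
Here $t_s$ is the number of boxes it opens in scenario $s$, and $y_s$ is the smallest value it sees ($\infty$ if $t_s=0$).
\end{mainLemma}

\begin{lemma}\label{lem:finish}
A policy for $\pb$ of cost at most $9\,\opt+2\sqrt m$ can be computed in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $m=1$ is trivial. Otherwise let $K$ be the largest power of two with $2K^2\le m$. Then $n+K\le n+m$, $\,2mK^2\le m^2$ and $\sqrt m<3K$.

Run the procedure of Main Lemma~\ref{lem:password}, and stop if $y_s\le K$. If not, the scenario lies in $R=\{s:y_s>K\}$, and we run the policy of Lemma~\ref{lem:finish} for the distribution conditioned on $R$. On that distribution $\pi^*$ costs at most $\opt/p(R)$. So this step adds at most $9\,\opt+6K\,p(R)$ to the expected cost, and the total is at most
\[
\sum_s p_st_s+\sum_{s\notin R}p_sy_s+6K\,p(R)+9\,\opt\;\le\;(6\cdot16\,\alpha+9)\,\opt. \qedhere
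\]
\end{proof}

Lemma~\ref{lem:finish} serves only to keep the number of sets at $m^2$. If we take $m\le K<2m$ and simply resolve whenever $y_s>K$, at cost at most $K+\mu_s$, then Main Lemma~\ref{lem:password} alone gives the ratio $16\,\alpha(n+2m,8m^3)+1$.

\subsection{Main Tool: Values as Passwords}

\begin{proof}[Proof of Main Lemma~\ref{lem:password}]
A \emph{password} is a string of $\log_2K$ bits. For a value $v$, let $w(v)$ be the smallest of $1,2,4,\dots,K$ that is at least $\min\{v,K\}$. The function $w$ is nondecreasing, and
\[
\min\{v,K\}\le w(v)\le 1+2v .
\]

\paragraph{Constructing the instance.}
For each scenario $s$ and each password $x$, create $N_s=\lceil mKp_s\rceil$ copies of a set labeled $(s,x)$. There are two kinds of elements.
\begin{itemize}
\item Each \emph{box} $i$ is an element that belongs to no set. Its feedback on $(s,x)$ is the value $v_i(s)$, together with all but the last $\log_2 w(v_i(s))$ bits of $x$.
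\item For each password $z$ there is a \emph{guess} $z$. It belongs to the sets with $x=z$, and gives one fixed feedback on all other sets.
\end{itemize}
The sum $N=\sum_sN_s$ lies between $mK$ and $2mK$. So there are $n+K$ elements and $KN\le2mK^2$ sets. In a uniformly random set, the password is uniform and independent of the scenario. The scenario is $s$ with probability $q_s=N_s/N$, where
\begin{equation}\label{eq:round}
\frac{p_s}{2}\le q_s\le p_s+\frac1{mK}.
\end{equation}

\paragraph{Bounding the optimum.}
Consider the covering policy that follows $\pi^*$ for at most $K$ boxes, and then guesses every password consistent with the revealed bits. It never pays more than $2K$. If $\pi^*$ stops after $k\le K$ boxes with value $v$, it pays at most $k+w(v)\le k+1+2v\le2c_s$. Otherwise $c_s>K$. In both cases it pays at most $2\min\{c_s,K\}$, so by~\eqref{eq:round} its expected cost is at most
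\[
\sum_s\Big(p_s+\frac1{mK}\Big)\cdot 2\min\{c_s,K\}\le 2\,\opt+2\le4\,\opt .
\]
The given algorithm therefore returns a covering policy $\rho$ with $\cost(\rho)\le4\alpha\cdot\opt$.

\paragraph{Constructing the policy.}
We choose a password $x$ ourselves and simulate $\rho$. When $\rho$ selects a box, we open it and compute the feedback from its value and from $x$. We answer guesses at no cost, and we halt when $\rho$ guesses $x$. In scenario $s$ this reproduces the run of $\rho$ on $(s,x)$. Let $t(s,x)$ be the number of boxes in that run, $g(s,x)$ the number of guesses, and $y(s,x)$ the smallest value seen.

\paragraph{Charging values to guesses.}
Fix $s$. Every box reveals a prefix of the password, and the smallest value reveals the longest prefix. Hence exactly $w(y(s,x))$ passwords $z$ agree with all the bits that boxes reveal in the run on $(s,x)$. For each such $z$,
\begin{center}
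\emph{the run on $(s,x)$ guesses $z$, or the run on $(s,z)$ guesses $x$.}
\end{center}
Indeed, suppose that the run on $(s,x)$ never guesses $z$. Then each of its steps before the last gets the same answer under $z$ as under $x$. So the run on $(s,z)$ also takes that last step, which is the guess $x$.

Each of the two alternatives holds for at most $\sum_xg(s,x)$ ordered pairs $(x,z)$. Therefore
\begin{equation}\label{eq:pairs}
\sum_x\min\{y(s,x),K\}\le\sum_x w(y(s,x))\le2\sum_xg(s,x).
\end{equation}

\paragraph{Bounding the final cost.}
Average over a uniform $x$, and use~\eqref{eq:pairs} and $p_s\le2q_s$:
\[
\mathbb{E}_x\sum_sp_s\big(t(s,x)+\min\{y(s,x),K\}\big)
\le4\sum_sq_s\,\mathbb{E}_x\big[t(s,x)+g(s,x)\big]
=4\,\cost(\rho)\le16\,\alpha\cdot\opt .
\]
We evaluate all $K$ choices of $x$ and keep the best one.
\end{proof}

\subsection{Finishing Greedily}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
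The policy has two stages. After the first, any unusual value leaves few enough scenarios to resolve. The second searches greedily for such a value.

\paragraph{Constructing the policy.}
While some box would rule out at least $\sqrt m$ of the remaining scenarios whatever its value, open it. This first stage opens at most $\sqrt m$ boxes. Let $U$ be the set of scenarios that remain after it.

Let $u_i$ be a most frequent value of box $i$ in $U$, counted without weights, and let $u=\min_iu_i$. Say that box $i$ \emph{surprises} $s\in U$ if $v_i(s)\ne u_i$. Because the first stage has ended, each box surprises fewer than $\sqrt m$ scenarios.

Order the boxes greedily: each next box surprises the largest probability mass of scenarios in $U$ that no earlier box surprises. Let $L=\min\{n,\lceil u\rceil\}$. In the second stage, open the first $L$ boxes of this order and then a box with $u_i=u$. At the first surprise, break off and resolve. If there is no surprise, stop and pay $u$.

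\paragraph{Accounting for the cost.}
For $s\in U$, let $\tau_s$ be the position of the first box in the order that surprises $s$, or $\infty$ if there is none. The second stage opens at most $\min\{\tau_s,L\}+1$ boxes before it resolves or stops. Resolving costs at most $\sqrt m+\mu_s$. If it stops instead, then $\tau_s>L$. In that case it pays $u\le L+\mu_s$, because either $L=\lceil u\rceil$, or $L=n$ and $u=\mu_s$. Since $1+\mu_s\le c_s$, the two stages together cost at most
\[
2\min\{\tau_s,L\}+c_s+2\sqrt m .
\]
The possible sets $U$ partition the scenarios. So it suffices to show, for each of them, that
\begin{equation}\label{eq:greedy}
G:=\sum_{s\in U}p_s\min\{\tau_s,L\}\le4\sum_{s\in U}p_sc_s .
\end{equation}

\paragraph{Comparing with the optimum.}
Let $r_t=p(\{s\in U:\tau_s>t\})$, so that $G=\sum_{t=0}^{L-1}r_t$. Fix $0\le t<L$ and put $h=\lfloor t/2\rfloor$. Note that $h<u$. Follow the branch of $\pi^*$ on which each box $i$ shows $u_i$. Let $H$ consist of the first $h$ boxes on this branch, or of all its boxes if it is shorter.

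Suppose that $s\in U$ has $\lfloor c_s\rfloor\le h$. Then $\pi^*$ opens at most $h$ boxes on $s$ and finds a value at most $c_s-1<u$. That value is a surprise, so the first surprise that $\pi^*$ meets on $s$ comes from a box of $H$. On the other hand, by the greedy choice, any one box surprises mass at most $r_t-r_{t+1}$ among the scenarios with $\tau_s>t$. Hence
\[
r_t\le p\big(\{s\in U:\lfloor c_s\rfloor>\lfloor t/2\rfloor\}\big)+\frac t2\,(r_t-r_{t+1}).
\]
Sum over $0\le t<L$. Scenario $s$ is counted in the first term for at most $2c_s$ values of $t$. For the second term,
\[
\sum_{t<L}t\,(r_t-r_{t+1})=\sum_{s\in U:\ \tau_s\le L}p_s(\tau_s-1)\le G.
\]
Thus $G\le2\sum_{s\in U}p_sc_s+G/2$, which is~\eqref{eq:greedy}.
\end{proof}

\section{Connecting $\umsscf$ and \udtText{}}\label{sec:udt}

Here too one direction is easy, because a covering element can be made to announce the scenario. The proof is in Appendix~\ref{apn:udt}.

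\begin{claim}[\cite{CGMT23}]\label{cl:mssc_to_udt}
An $\alpha(n,m)$-approximation for $\udt$ yields an $(\alpha(n,m)+1)$-approximation for $\umsscf$.
\end{claim}

\begin{theorem}[$\udt$ to $\umsscf$]\label{thm:udt}
An $\alpha(n,m)$-approximation for $\umsscf$ yields a $\big(2\alpha(n+m,m)+1\big)$-approximation for $\udt$.
\end{theorem}

The instance below, and the idea of replacing a guess by a test that separates two guessed scenarios, are from~\cite{CGMT23}.

\begin{proof}
Assume $m\ge2$, so that the optimal tree has cost $\opt\ge1$.

\paragraph{Constructing the instance.}
Each test $i$ becomes an element that belongs to no set and has feedback $T_i(s)$. For each scenario $s$ we add a guess that covers only $s$, with one fixed feedback on all other scenarios. Running the optimal tree and then guessing costs $\opt+1\le2\,\opt$. So we obtain a covering policy $\rho$ with $\cost(\rho)\le2\alpha(n+m,m)\,\opt$.

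\paragraph{Constructing the policy.}
Let $U$ be the set of scenarios consistent with the tests run so far. We simulate $\rho$ step by step until $|U|=1$.
\begin{itemize}
\item If $\rho$ selects a test, we report its outcome. We actually run the test only if it is not constant on $U$.
\item If $\rho$ guesses a scenario, we \emph{mark} that scenario and report that the guess is wrong. If $U$ now contains two marked scenarios, we run a test that separates them.
\end{itemize}
At the start of every step, $U$ contains at most one marked scenario, and hence at least one unmarked scenario. For every unmarked $s\in U$, all our reports so far are the true answers under $s$. The current step is therefore a step of the run of $\rho$ on $s$. In particular, the simulation is well defined and terminates.

\paragraph{Approximation ratio.}
Every test that we run splits $U$. So the resulting tree has $m$ leaves and at most $m-1$ internal nodes. Its cost is $1/m$ times the number of pairs $(\nu,s)$ such that scenario $s$ passes through internal node $\nu$.

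If $s$ is unmarked at the start of the step that creates $\nu$, charge the pair to that step of the run of $\rho$ on $s$. A step runs at most one test, so there are at most $m\cdot\cost(\rho)$ such pairs. Each node is in at most one other pair. The tree therefore costs at most
\[
\cost(\rho)+\frac{m-1}{m}\le\big(2\alpha(n+m,m)+1\big)\,\opt. \qedhere
\]
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:pb}}\label{apn:pb}

\begin{proof}[Proof of Claim~\ref{cl:mssc_to_pb}]
Rename the feedback labels as nonnegative integers. Set $v_i(s)=0$ if $i\in s$, and $v_i(s)=n+f_i(s)$ otherwise. Merge scenarios that have equal value vectors. Every covering policy is then a $\pb$ policy of the same cost.

Conversely, take a $\pb$ policy and halt it at its first zero. If it would stop without a zero, and so pay a value of at least $n$, open the remaining boxes until a zero appears. This gives a covering policy of no larger cost.
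\end{proof}

\section{Proofs from Section~\ref{sec:udt}}\label{apn:udt}

\begin{proof}[Proof of Claim~\ref{cl:mssc_to_udt}]
Give each scenario its own name, distinct from all feedback labels. Let test $i$ return the name of $s$ if $i\in s$, and $f_i(s)$ otherwise. Every covering policy identifies the scenario. So the optimal tree costs at most the covering optimum $\opt$, and $\opt\ge1$.

Given a tree, select elements as it directs. Until $s$ is covered, the feedback equals the test outcome. If we reach a leaf without covering $s$, then we know $s$ and select one of its elements. An $\alpha$-approximate tree thus gives cost at most $\alpha\cdot\opt+1\le(\alpha+1)\,\opt$.
\end{proof}

\end{document}
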